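# Limits of regularity for semimonotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gárciga Otero and Iusem proved that a maximal ρ-semimonotone operator $T$ in a Hilbert space has a regularity window: an interval of values of λ for which $T+\lambda I$ is onto and has a Lipschitz continuous inverse. We show that this property, with the duality map $J$ in place of $I$, characterizes Hilbert spaces among real Banach spaces, for each fixed $\rho\in(0,1)$. Surjectivity alone fails for small ρ in every non-Hilbert space. It fails for all ρ if, in addition, the space or its dual is 2-uniformly convex, as for $L^p$ with $1<p<\infty$, $p\ne2$. Finally, each separable Hilbert space of dimension at least four has arbitrarily small smooth renormings in which, for every ρ, the graph of some maximal ρ-semimonotone operator is just a sequence tending to infinity.

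**keywords:** semimonotonicity, surjectivity, duality map, Minty's theorem, renorming.

## 1 Introduction

We begin by writing the definition of [6] for a real Banach space $X$. The duality map of $X$ is
$$J(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$

**Definition 1.** *Let $T:X\to\mathcal P(X^*)$ have graph $G(T)$, and let $\rho\in(0,1)$.*

*i) $T$ is ρ-semimonotone if*
$$\langle x-y,u-v\rangle\ge-\frac\rho2\left(\|x-y\|^2+\|u-v\|^2\right)\qquad\forall (x,u),(y,v)\in G(T).$$

*ii) Such an operator is maximal if it has no proper ρ-semimonotone extension.*

*iii) The regularity window $W(T)$ is the set of $\lambda>0$ for which $T+\lambda J$ is onto and $(T+\lambda J)^{-1}$ is point-to-point and Lipschitz continuous.*

Put
$$\sigma=\sqrt{1-\rho^2},\qquad \beta=\frac{1-\sigma}{\rho},\qquad \eta=\frac{1+\sigma}{\rho}.$$
The main result of Gárciga Otero and Iusem [6, Corollary 2 and Theorem 3] is that, in a Hilbert space,
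$$(\beta,\eta)\subset W(T)\quad\text{for every maximal ρ-semimonotone }T.\tag{1}$$
This extends Minty's theorem [8], which corresponds to $\rho=0$.

There are reasons to expect a version of (1) in other spaces. Definition 1 needs no inner product, and in reflexive spaces it keeps the symmetry between $T$ and $T^{-1}$ that motivated [6]. Moreover, by Rockafellar's theorem, $T+\lambda J$ is onto for all $\lambda>0$ when $T$ is maximal monotone and $X$ is reflexive ([11]; see [13] for arbitrary reflexive norms). The inverse is then Lipschitz continuous in the following class of spaces, where $J$ is strongly monotone.

**Definition 2.** *$X$ is 2-uniformly convex if, for some $c>0$,*
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2c\|y\|^2\qquad\forall x,y\in X.$$

These spaces are reflexive. They include $L^p$ and the Schatten classes $S_p$ for $1<p\le2$ (see [2]).

We show that (1) nevertheless has no such extension. Call $X$ *non-Hilbert* if its given norm does not come from an inner product. For every non-Hilbert $X$ and every $\rho\in(0,1)$, some maximal ρ-semimonotone operator has an empty regularity window (Theorem 3).

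The main case is that in which $X$ or $X^*$ is 2-uniformly convex. There we construct, for each ρ, one maximal operator such that $T+\lambda J$ is onto for no $\lambda\in(\beta,\eta)$ (Theorem 2). In an arbitrary non-Hilbert space, we prove that surjectivity fails for all sufficiently small ρ (Theorem 1). Thus Rockafellar's theorem is stable under this relaxation of monotonicity only in Hilbert spaces.

One may suspect that $J$ is simply the wrong regularizer. Theorem 4 gives smooth norms, as close as desired to the norm of a separable Hilbert space of dimension at least four, for which a maximal graph has only finitely many points in each bounded set. Then $T+S$ has countable range for *every* point-to-point map $S$.

The later work on semimonotonicity known to us concerns Euclidean and Hilbert spaces. Evens, Pas, Latafat and Patrinos [5, Proposition 4.12] extended (1) to a two-parameter class in $\mathbb R^n$. Comonotone operators are treated in [3], and splitting methods for semimonotone inclusions in [1, 10]. In Banach spaces, [7] studies a different relaxation, namely monotonicity of $T-\alpha J$.

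The closest negative results are those of Crandall and Liggett [4], on maximal accretive operators in $\ell_p^n$ that are not $m$-accretive, and of Schönbeck [12], on the failure of Kirszbraun's extension theorem outside Hilbert spaces. They served as models for our statements. In a Hilbert space, all these problems are related by linear changes of the variables $(x,u)$, as in [6, Theorem 2]. Those changes are not available in $X\times X^*$, and our proofs work directly with the graph.

## 2 Semimonotone operators in Banach spaces

Let $f=\frac12\|\cdot\|^2$ on $X$ and $g=f^*=\frac12\|\cdot\|^2$ on $X^*$. If $x^*\in J(x)$, then $x$ is a subgradient of $g$ at $x^*$. If $X$ is reflexive, then $J$ is onto. Define
$$q(x,u)=\langle x,u\rangle+\rho f(x)+\rho g(u).$$

We call $z\in X\times X^*$ *compatible* with a set $G$ if $q(z-z')\ge0$ for all $z'\in G$. A set is ρ-semimonotone when each of its points is compatible with it. It is then maximal exactly when it contains all compatible points. These properties are invariant under translations, and maximal extensions exist by Zorn's lemma.

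The polynomial $\Delta(\lambda)=\lambda-\frac\rho2(1+\lambda^2)$ has roots β and η, with $\beta\eta=1$, and is positive between them.

**Proposition 1.** *The zero operator is maximal ρ-semimonotone. If its regularity window is nonempty, then $X$ is 2-uniformly convex.*

*Proof.* Maximality follows from $\inf_d q(d,u)=(\rho-\rho^{-1})g(u)$, which is negative for $u\neq0$.

If the window is nonempty, then $J^{-1}:X^*\to X$ is Lipschitz continuous, with some constant $L>0$. For $x^*\in J(x)$ and $b\in X^*$,
$$g(x^*+b)\le g(x^*)+\langle J^{-1}(x^*+b),b\rangle\le g(x^*)+\langle x,b\rangle+L\|b\|^2.$$
Fenchel's inequality gives $f(x+y)\ge f(x)+\langle y,x^*\rangle+\langle y,b\rangle-L\|b\|^2$. Maximizing over $b$, we obtain
$$f(x+y)\ge f(x)+\langle y,x^*\rangle+\frac{\|y\|^2}{4L}.$$
Add this inequality to the one for $-y$. □

**Proposition 2.** *Let $T$ be ρ-semimonotone with $0\in T(0)$, and let $\lambda\in(\beta,\eta)\cup W(T)$. If $w_n\in(T+\lambda J)(x_n)$ and $w_n\to0$, then $x_n\to0$.*

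*Proof.* For $\lambda\in W(T)$, use the continuity of the inverse at $0$. For $\lambda\in(\beta,\eta)$, take $x_n^*\in J(x_n)$ with $w_n-\lambda x_n^*\in T(x_n)$. Then
$$0\le q(x_n,w_n-\lambda x_n^*)\le-\Delta(\lambda)\|x_n\|^2+(1+\rho\lambda)\|w_n\|\|x_n\|+\frac\rho2\|w_n\|^2,$$
and $\Delta(\lambda)>0$. □

By the Jordan–von Neumann theorem, the parallelogram law fails in a non-Hilbert space and in its dual. It fails in both directions, since replacing $(x,y)$ by $(x+y,x-y)$ reverses the strict inequality.

### 2.1 The case of small ρ

For small ρ, three points suffice to prevent surjectivity. The proof reverses the averaging argument used in extension theorems of Kirszbraun type (see [9]).

**Theorem 1.** *Let $X$ be non-Hilbert. There is $C\ge2$ such that, for each $\rho\in(0,1/C)$, some maximal ρ-semimonotone operator $T$ satisfies*
$$0\notin(T+\lambda J)(X)\qquad\text{for all }\lambda\in\left[C\rho,\frac1{C\rho}\right].$$

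*Proof.* Choose $x,y$, necessarily linearly independent, with
$$P:=\tfrac12\left(\|x+y\|^2+\|x-y\|^2\right)-\|x\|^2-\|y\|^2>0.$$
Moving $x$ slightly in the direction $y$, we may assume that the convex function $\tau\mapsto\|x+\tau y\|^2$ is differentiable at $0$. For small $\tau>0$, consider the points and weights
$$x_1=x-\tau y,\quad x_2=-x-\tau y,\quad x_3=(1-\tau)y,\qquad t_1=t_2=\frac{1-\tau}2,\quad t_3=\tau.$$
Then $\sum t_ix_i=0$. Set $D=\sum_{i<j}t_it_j\|x_i-x_j\|^2$ and $m=(\sum t_i\|x_i\|^2)^{1/2}$. The differentiability gives $D-m^2=P\tau+o(\tau)$. Fix τ and $\gamma>0$ such that $D>(1+\gamma)m^2$.

A quadratic form on $\operatorname{span}\{x,y\}$ can be prescribed freely at $x$, $x-y$ and $x+y$. Hence, by the Hahn–Banach theorem, there is a linear map $B:\operatorname{span}\{x,y\}\to X^*$ with
$$\langle x_i-x_j,B(x_i-x_j)\rangle=-\|x_i-x_j\|^2\qquad\forall i,j.$$
Since the barycenter is $0$, we have $\sum t_iBx_i=0$ and $\sum t_i\langle x_i,Bx_i\rangle=-D$. The three points $(x_i,\frac\rho2Bx_i)$ form a ρ-semimonotone set. Let $T$ be a maximal extension of it.

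Suppose that $-\lambda v^*\in T(v)$ with $v^*\in J(v)$. With $k=(\sum t_i\|Bx_i\|^2)^{1/2}$,
$$\begin{aligned}
0&\le\frac2\rho\sum_i t_i\,q\Big(x_i-v,\frac\rho2Bx_i+\lambda v^*\Big)\\
&\le-D-\frac{2\lambda}\rho\|v\|^2+(m+\|v\|)^2+\Big(\frac{\rho k}2+\lambda\|v\|\Big)^2\\
&\le\Big[(1+\gamma)m^2-D+\frac{\rho^2k^2}2\Big]+\Big[1+\frac1\gamma+2\lambda^2-\frac{2\lambda}\rho\Big]\|v\|^2.
\end{aligned}$$
Take $C\ge\max\{2,1+1/\gamma\}$ so large that the first bracket is negative for $\rho<1/C$. For λ in the stated interval, both $1+1/\gamma$ and $2\lambda^2$ are at most $\lambda/\rho$. The second bracket is therefore nonpositive, a contradiction. □

## 3 Failure of prox-regularity

We now fix an arbitrary $\rho\in(0,1)$. We start from an operator of rank one and replace part of its graph, leaving a hole. Distant points of the graph will force every semimonotone extension to lie in the original graph near the edge of the hole, so that the hole cannot be filled. The first lemma chooses the directions used in this construction.

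**Lemma 1.** *If $X$ is non-Hilbert, there are linearly independent $e,e'\in X^*$ with $\|e\|=1$, and real numbers $a$, $s_0$ and $K>0$, such that*
$$\|e+\tau e'\|^2=1+a\tau^2+o(\tau^2)\quad\text{as }\tau\to0,\tag2$$
$$\|s_0e-e'\|^2>s_0^2+a,\tag3$$
$$\|se+\tau e'\|^2\le s^2+K\tau^2\qquad\forall s,\tau\in\mathbb R.\tag4$$

*Proof.* Choose $w,v\in X^*$ with $\|w+v\|^2+\|w-v\|^2<2\|w\|^2+2\|v\|^2$. They are linearly independent.

The right derivative $\psi'$ of the convex function $\psi(\tau)=g(w+\tau v)$ is nondecreasing, and so is differentiable almost everywhere. If $\psi''\ge\|v\|^2$ almost everywhere, then $\psi'(\tau)-\psi'(-\tau)\ge2\tau\|v\|^2$ for $\tau>0$. Integration gives $\psi(1)+\psi(-1)-2\psi(0)\ge\|v\|^2$, contrary to the choice of $w,v$. Thus $D:=\psi''(\tau_0)<\|v\|^2$ for some $\tau_0$.

Put $e=(w+\tau_0v)/\|w+\tau_0v\|$. Taylor's formula and homogeneity give, for some α,
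$$\|e+\tau v\|^2=1+2\alpha\tau+D\tau^2+o(\tau^2).$$
With $e'=v-\alpha e$, it follows that
$$\|e+\tau e'\|^2=(1-\alpha\tau)^2+2\alpha\tau(1-\alpha\tau)+D\tau^2+o(\tau^2).$$
This is (2) with $a=D-\alpha^2$. For $s_0=-\alpha$, inequality (3) reads $\|v\|^2>D$. Finally, (4) follows from (2) when $|\tau|$ is a small multiple of $|s|$, and from the triangle inequality otherwise. □

We keep these objects for the rest of the section, and fix $y\in X$ with $\langle y,e\rangle=1$ and $\langle y,e'\rangle=0$. Observe that
$$se\in J(x)\ \Longrightarrow\ \langle x,e\rangle=s,\quad\langle x,e'\rangle=0.\tag5$$
The first equality comes from the definition of $J$. The second holds because $\tau\langle x,e'\rangle\le g(se+\tau e')-g(se)\le K\tau^2/2$ for all τ.

Define
$$Ax=-\beta\langle x,e\rangle e,\qquad \Sigma(\delta,R)=\{(x,Ax):|\langle x,e'\rangle|\le\delta,\ |\langle x,e\rangle|\ge R\}.$$
The linear operator $A$ is ρ-semimonotone, because $q(x,Ax)=\frac\rho2(\|x\|^2-\langle x,e\rangle^2)\ge0$.

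**Lemma 2.** *Let $X$ be reflexive and non-Hilbert. There are $\delta,R,\ell>0$ and a ρ-semimonotone set $G_0$ such that*

*i) $G_0$ contains $(0,0)$ and $\Sigma(\delta,R)$;*

*ii) $(x,Ax)$ is not compatible with $G_0$ if $\langle x,e'\rangle=0$ and $0<\langle x,e\rangle<\ell$.*

*Proof.* Set $Y=\ker e\cap\ker e'$ and $Q(x)=q(x,Ax+e')$. Let $U$ be the open set $\{x:Q(x)<0\}+Y$. By the definition of $U$, the set
$$G_1=\big(Y\times\{-e'\}\big)\cup\{(x,Ax):x\notin U\}$$
is ρ-semimonotone, and $(x,Ax)$ is incompatible with $G_1$ when $x\in U$.

We first locate the distant part of $U$. Write $t=\langle x,e\rangle$ and $\xi=\langle x,e'\rangle$, so that
$$Q(x)=\xi-\beta t^2+\rho f(x)+\rho g(\beta te-e').$$
By Fenchel's inequality and (2), as $|t|\to\infty$,
$$f(x)\ge\langle x,te-\eta e'\rangle-g(te-\eta e')=\frac{t^2}2-\eta\xi-\frac{a\eta^2}2+o(1),$$
$$g(\beta te-e')=\frac{\beta^2t^2+a}{2}+o(1).$$
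The error terms depend on $t$ only. Since $\Delta(\beta)=0$, $1-\rho\eta=-\sigma$ and $\frac\rho2(1-\eta^2)=-\sigma\eta$, we obtain
$$Q(x)\ge-\sigma(\xi+\eta a)+o(1).\tag6$$

Next we find a point of $U$ with $\xi<-\eta a$. By (3), there is $\nu\in(\beta,\eta)$ such that the function
$$\varphi(s)=\nu\|se-e'\|^2-\eta s^2$$
satisfies $\varphi(s_0)>\eta a$. As $\nu<\eta$, this function attains its maximum at some $s_1$. Choose $x_1$ with $s_1e-e'\in J(x_1)$, and note that $x_1\neq0$. The subgradient inequality and the choice of $s_1$ give
$$2\nu(s-s_1)\langle x_1,e\rangle\le\eta(s^2-s_1^2)\qquad\forall s\in\mathbb R.$$
Hence $\nu\langle x_1,e\rangle=\eta s_1$. For $x_2=\nu x_1$, we then have $Ax_2+e'=-(s_1e-e')$, and therefore
$$Q(x_2)=-\Delta(\nu)\|x_1\|^2<0,\qquad \xi_0:=\langle x_2,e'\rangle=-\varphi(s_1)<-\eta a.$$

Let $\delta=-(\xi_0+\eta a)/2>0$. Since $t$ and ξ are invariant under translations by $Y$, (6) gives $R_0$ such that $U$ has no point with $|\xi-\xi_0|\le\delta$ and $|t|\ge R_0$. In particular, the open set $\{\tau:x_2+\tau y\in U\}$ is bounded. It contains $0$. Let $-\ell$ be the left endpoint of the component containing $0$, and put $x_0=x_2-\ell y$.

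Then $x_0\notin U$, while $x_0+\tau y+Y\subset U$ for $0<\tau<\ell$. The set $G_0=G_1-(x_0,Ax_0)$ has the required properties, with $R=R_0+|\langle x_0,e\rangle|$. □

The next lemma is the central step. It needs no restriction on ρ, because the proof gains a factor $\rho^2$ from each scale to the next.

**Lemma 3.** *Let $X^*$ be 2-uniformly convex, and let $\delta,R>0$. There is $\varepsilon>0$ such that, if $\|x\|,\|b\|\le\varepsilon$ and $(x,Ax+b)$ is compatible with $\Sigma(\delta,R)$, then $b=0$.*

*Proof.* The number $\kappa=\beta/\rho=1/(1+\sigma)$ lies in $(\frac12,1)$. Fix $\theta\in(\kappa,1)$, and take $S\ge2$ so large that, for $|s|\ge S$,
$$\kappa(|s|-3)\ge\frac{|s|}2,\qquad\kappa(|s|+3)\le\theta|s|,\qquad\frac{|s|-3}\rho\ge R+1.$$
Let $\mu=\rho^2\delta^2/(64K)$. Choose $\varepsilon\in(0,1]$ with $(S+1)\varepsilon\le\mu$ and $\varepsilon\|e'\|\le\delta/2$. Given $x,b$ as in the statement, define
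$$M(s)=g(se-b)-\frac{s^2}2.$$
The triangle inequality gives $M\le\mu$ on $[-S,S]$, and Definition 2 gives
$$M(s)+M(-s)\ge c\|b\|^2\qquad\forall s\in\mathbb R.\tag7$$

For $|s|\ge S$, choose $d=d(s)\in X$ with $se-b\in J(\rho d)$. Put $t=t(s)=\langle d,e\rangle$ and $N=\|se-b\|=\rho\|d\|$. Then
$$s\rho t=N^2+\rho\langle d,b\rangle\ge N(N-1)\ge(|s|-1)(|s|-2),\qquad s\rho t\le|s|(|s|+1).$$
Thus $|\rho t-s|\le3$. By the choice of $S$,
$$\frac{|s|}2\le|\beta t|\le\theta|s|,\qquad|\langle x-d,e\rangle|\ge R.\tag8$$

We claim that
$$|s|\ge S\ \text{ and }\ M(\pm s/2)\le\mu\quad\Longrightarrow\quad M(s)\le\rho^2M(\beta t(s)).\tag9$$

Assume the left-hand side. Applying the convexity of $g$ to $se=\frac23(se-b)+\frac13(se+2b)$ gives $-M(s)\le2M(-s/2)$. Hence, using (4), for every $\tau\in\mathbb R$,
$$\begin{aligned}
\tau\rho\langle d,e'\rangle&\le g(se-b+\tau e')-g(se-b)\\
&\le\tfrac12g(se-2b)+\tfrac12g(se+2\tau e')-g(se-b)\\
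&\le2M(s/2)-M(s)+K\tau^2\ \le\ 4\mu+K\tau^2.
\end{aligned}$$
It follows that $|\langle d,e'\rangle|\le4\sqrt{K\mu}/\rho=\delta/2$. Together with (8), this shows that $(x-d,A(x-d))\in\Sigma(\delta,R)$. Compatibility with this point yields
$$\begin{aligned}
0\le\rho\,q(d,Ad+b)&=-\rho\beta t^2+(\rho st-N^2)+\frac{N^2}2+\rho^2g(\beta te-b)\\
&=\rho^2M(\beta t)-M(s)-\frac12(s-\rho t)^2,
\end{aligned}$$
where we used $N^2/2=s^2/2+M(s)$ and $\Delta(\beta)=0$. This proves (9).

Suppose that $M(s)\le\mu$ for $|s|\le S\theta^{-n}$, which is true for $n=0$. If $S\le|s|\le S\theta^{-n-1}$, then both $|s|/2$ and $|\beta t(s)|$ are at most $S\theta^{-n}$. So (9) gives $M(s)\le\rho^2\mu\le\mu$. By induction, $M\le\mu$ on all of $\mathbb R$, and the conclusion of (9) holds whenever $|s|\ge S$.

Let $\Lambda=\limsup_{|s|\to\infty}M(s)$. By (7), $\frac c2\|b\|^2\le\Lambda\le\mu$. By (8), $|\beta t(s)|\to\infty$ as $|s|\to\infty$, so (9) gives $\Lambda\le\rho^2\Lambda$. Hence $\Lambda=0$ and $b=0$. □

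**Theorem 2.** *Let $X$ be non-Hilbert, and assume that $X$ or $X^*$ is 2-uniformly convex. For every $\rho\in(0,1)$ there is a maximal ρ-semimonotone operator $T:X\to\mathcal P(X^*)$ such that*

*i) $T+\lambda J$ is not onto for any $\lambda\in(\beta,\eta)$;*

*ii) $W(T)=\emptyset$.*

*Proof.* Assume first that $X^*$ is 2-uniformly convex. Let $T$ be a maximal extension of the set $G_0$ of Lemma 2. By Lemmas 2 and 3, every $(x,u)\in G(T)$ close enough to $(0,0)$ satisfies
$$u=Ax,\qquad\text{and}\qquad\langle x,e'\rangle=0\ \Longrightarrow\ \langle x,e\rangle\le0.\tag{10}$$

Suppose that $T+\lambda J$ is onto for some $\lambda\in(\beta,\eta)\cup W(T)$. Take nonzero numbers $\alpha_n\to0$ with $(\lambda-\beta)\alpha_n\ge0$, and write
$$\alpha_ne=u_n+\lambda x_n^*,\qquad u_n\in T(x_n),\quad x_n^*\in J(x_n).$$
By Proposition 2, $x_n\to0$, and so $u_n\to0$. For large $n$, (10) gives $u_n=Ax_n$. Hence $x_n^*=s_ne$ for some $s_n$. By (5), $\langle x_n,e\rangle=s_n$ and $\langle x_n,e'\rangle=0$. Therefore $\alpha_n=(\lambda-\beta)s_n$. This forces $\lambda\ne\beta$ and $s_n>0$, contradicting (10). Both (i) and (ii) follow.

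Every 2-uniformly convex space is the dual of its dual. To cover the other case, it is thus enough to prove (i) and (ii) on the space $X^*$ above. We use the maximal ρ-semimonotone operator $T^{-1}$. The duality map of $X^*$ is $J^{-1}$.

Suppose that $T^{-1}+\lambda J^{-1}$ is onto for some $\lambda\in(\beta,\eta)\cup W(T^{-1})$. Take nonzero $\alpha_n\to0$ with $(1-\lambda\beta)\alpha_n\ge0$, and write
$$\alpha_ny=x_n+\lambda v_n,\qquad u_n\in T(x_n)\cap J(v_n).$$
Proposition 2 gives $u_n\to0$, and so $x_n\to0$. For large $n$ we have $u_n=-\beta s_ne$, where $s_n=\langle x_n,e\rangle$. By (5), $\langle v_n,e\rangle=-\beta s_n$ and $\langle v_n,e'\rangle=0$. Hence $\langle x_n,e'\rangle=0$ and $\alpha_n=(1-\lambda\beta)s_n$. Again $s_n>0$, contradicting (10). □

**Corollary 1.** *The conclusions of Theorem 2 hold, for every $\rho\in(0,1)$, in each space $L^p$ or $S_p$ of dimension at least two with $1<p<\infty$, $p\ne2$.*

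*Proof.* These spaces are non-Hilbert. By [2], the space is 2-uniformly convex if $p<2$, and its dual is if $p>2$. □

We can now prove the converse of (1).

**Theorem 3.** *Fix any $\rho\in(0,1)$. A real Banach space $X$ is a Hilbert space if and only if every maximal ρ-semimonotone operator $T:X\to\mathcal P(X^*)$ has a nonempty regularity window.*

*Proof.* One implication is (1). Conversely, if all windows are nonempty, then $X$ is 2-uniformly convex by Proposition 1. By Theorem 2(ii), it is a Hilbert space. □

**Remark 1.** For surjectivity alone, one case is not decided here: neither $X$ nor $X^*$ is 2-uniformly convex, and $(\rho,\lambda)$ lies outside the range of Theorem 1. Still, (1) and Theorem 1 show that an arbitrary Banach space is a Hilbert space if and only if $T+J$ is onto for every $\rho\in(0,1)$ and every maximal ρ-semimonotone $T$.

## 4 Maximal operators with discrete graphs

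A maximal ρ-semimonotone graph is unbounded, because $(x,0)$ is compatible with a given bounded set when $\|x\|$ is large. The smallest conceivable maximal graph is therefore a sequence tending to infinity. We show that this occurs, starting from a configuration in the plane.

Choose $s_n\in\{1,\frac12,\frac13,\dots\}$, $n\ge1$, so that each value is taken for infinitely many even $n$ and for infinitely many odd $n$. Put
$$R_n=(-1)^n2^{3^n},\qquad p_0=0,\qquad p_n=R_n(1,s_n)\in\mathbb R^2.$$
For $1\le m<n$, the slope of $p_n-p_m$ is
$$r_{nm}=s_n+(s_n-s_m)\frac{R_m}{R_n-R_m}.\tag{11}$$
Let Θ consist of $0$, the numbers $1/k$ and the slopes $r_{nm}$. Let $\mathcal L$ be the union of the lines $\mathbb R(1,s)$, $s\in\Theta$.

**Lemma 4.** *The set $\mathcal L$ is closed. A point $p\in\mathbb R^2$ satisfies $p_n-p\in\mathcal L$ for all $n\ge0$ if and only if $p=p_m$ for some $m\ge0$.*

*Proof.* By (11), $r_{nm}-s_n\to0$ as $n\to\infty$, uniformly in $m<n$. Hence Θ is compact and $\mathcal L$ is closed. The "if" part holds by construction.

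Conversely, let $p=(\alpha,\alpha')\ne0$ satisfy the condition. Choose $s=1/k$ with $s\alpha\ne\alpha'$, and consider only large indices $n$ with $s_n=s$. The slope of $p_n-p$ is
$$s+\frac{s\alpha-\alpha'}{R_n-\alpha}.\tag{12}$$
It tends to $s$ and differs from $s$. Since $s$ is isolated in $\{0,1,\frac12,\dots\}$, this slope equals $r_{n'm'}$ for some indices $m'<n'$ depending on $n$, and $n'\to\infty$. Then $s_{n'}\to s$. So eventually $s_{n'}=s$ and $s_{m'}\ne s$, which gives $\frac1{k(k+1)}\le|s-s_{m'}|\le1$.

Comparing (11) with (12) and taking logarithms, we see that $3^{n'}-3^{m'}-3^n$ is bounded. Since $\frac233^{n'}\le3^{n'}-3^{m'}<3^{n'}$, eventually $n'=n$, and $m'$ is bounded.

Thus the same $m'=m$ occurs for two different indices $n$, and $p$ lies on both of the corresponding lines through $p_m$ and $p_n$. These lines are distinct, because $p_m\notin\mathbb R(1,s)$. Hence $p=p_m$. □

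In the next theorem, $|\cdot|$ denotes the Hilbert norm, and the dual space is identified with $H$ through the inner product.

**Theorem 4.** *Let $H$ be a separable Hilbert space with $4\le\dim H\le\infty$, and let $\varepsilon\in(0,1)$. There is an equivalent norm on $H$, of class $C^\infty$ away from $0$, such that*

*i) its duality map $J$ is point-to-point, and $J-I$ is Lipschitz continuous with constant ε for $|\cdot|$;*

*ii) for every $\rho\in(0,1)$, there is an operator which is maximal ρ-semimonotone for the new norm, and whose graph has only finitely many points in each bounded set.*

*Proof.* Write $H=\mathbb R^2\oplus\mathbb R^2\oplus H_0$. For $j\ge1$, define an isometry $I_j:\mathbb R^2\to H$ by
$$I_jp=\big(p\cos(1/j),\ p\sin(1/j),\ 0\big).$$
Let $E_j$ be its range, and $P_j$ the orthogonal projection onto $E_j$. The angle between $E_i$ and $E_j$ is $|1/i-1/j|$. Hence, with $\delta_j=1/(3j(j+1))$, any two of the cones
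$$C_j=\{x:|x-P_jx|\le\delta_j|P_jx|\}$$
meet only at $0$. We will perturb the norm in the odd cones and the dual norm in the even cones.

*The perturbations.* Since $\mathcal L$ is a closed symmetric cone, it is the zero set of an even, 2-homogeneous function $\omega:\mathbb R^2\to[0,\infty)$ that is $C^\infty$ away from $0$.

Choose compactly supported $C^\infty$ curves $\zeta_j:\mathbb R\to E_j^\perp$ with two properties:

- $\zeta_j(1/k)=0$, except when $j$ is odd and $k\equiv1 \pmod 3$, or $j$ is even and $k\equiv2\pmod3$;
- the vectors $\zeta_j(1/k)$, $k\ge1$, span a dense subspace of $E_j^\perp$.

Such a curve is obtained by placing disjoint bump functions at the permitted points $1/k$, and multiplying them by basis vectors of $E_j^\perp$ and by sufficiently small positive coefficients.

Let χ be a $C^\infty$ function equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. For $x\in H$ with $P_jx=I_jp$, where $p=(\alpha,\alpha')\ne0$, set
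$$h_j(x)=\chi\!\left(\frac{|x-P_jx|^2}{\delta_j^2|p|^2}\right)\Big[\alpha\,\big\langle x,\zeta_j(\alpha'/\alpha)\big\rangle-\omega(p)\Big].$$
The first term in the bracket is taken to be $0$ if $\alpha=0$, and we put $h_j(x)=0$ if $P_jx=0$.

The function $h_j$ is even, 2-homogeneous, and zero outside $C_j$. It is $C^\infty$ away from $0$, and its derivatives of each order are bounded on the unit sphere. Since $\zeta_j$ takes values in $E_j^\perp$ and $\nabla\omega=0$ on $\mathcal L$,
$$h_j(I_jp)=-\omega(p),\qquad\nabla h_j\big(I_j(1,1/k)\big)=\zeta_j(1/k).\tag{13}$$

*The norm.* Put $h^o=\sum_{j\text{ odd}}\varepsilon_jh_j$ and $h^e=\sum_{j\text{ even}}\varepsilon_jh_j$. We take the numbers $\varepsilon_j>0$ so small that:

- the series of derivatives of each order converge uniformly on the unit sphere;
- $\nabla h^o$ and $\nabla h^e$ have Lipschitz constants at most $\varepsilon/3$;
- $u+\varepsilon_j\nabla h_j(u)\in\operatorname{int}C_j$ for all $u\in E_j\setminus\{0\}$.

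Define
$$g_0=\tfrac12|\cdot|^2+h^e,\qquad f=g_0^*+h^o.$$
The function $g_0$ is strongly convex. The map $\nabla g_0^*=(I+\nabla h^e)^{-1}$ is $C^\infty$ away from $0$, by the inverse function theorem. It differs from $I$ by a map with Lipschitz constant at most $(\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon/2$.

Hence $\nabla f-I$ has Lipschitz constant at most ε. It follows that $f$ is convex and that $(1-\varepsilon)|x|^2\le2f(x)\le(1+\varepsilon)|x|^2$. As $f$ is even and 2-homogeneous, $\|x\|=\sqrt{2f(x)}$ is an equivalent norm. Its duality map is $J=\nabla f$, which proves (i).

With $g=f^*$, we claim that
$$\begin{aligned}
f&=\tfrac12|\cdot|^2+\varepsilon_jh_j\quad\text{near }E_j\setminus\{0\},\text{ for odd }j,\\
g&=\tfrac12|\cdot|^2+\varepsilon_jh_j\quad\text{near }E_j\setminus\{0\},\text{ for even }j.
\end{aligned}\tag{14}$$
If $j$ is odd, $h^e$ vanishes on $C_j$. Thus $\nabla g_0(x)=x$ and $g_0^*(x)=\frac12|x|^2$ on $\operatorname{int}C_j$, which gives the first line. If $j$ is even and $u$ is near $E_j\setminus\{0\}$, then $x=\nabla g_0(u)$ lies in $\operatorname{int}C_j$, where $h^o$ vanishes. Hence $\nabla f(x)=u$ and $g(u)=\langle x,u\rangle-g_0^*(x)=g_0(u)$, which gives the second line.

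*The operator.* Fix $\rho\in(0,1)$. Choose an odd $j$ with $c:=\cos\big(\frac1j-\frac1{j+1}\big)>\rho$. Let $\mu\in(0,1)$ solve $\rho(1+\mu^2)=2c\mu$, and set
$$Z(p)=(I_jp,\,-\mu I_{j+1}p),\qquad G=\{Z(p_n):n\ge0\}.$$
Clearly $Z(p_n)\to\infty$. We have $\langle I_jp,I_{j+1}p'\rangle=c\langle p,p'\rangle$, so (13) and (14) give
$$q(Z(p))=-\rho\,(\varepsilon_j+\mu^2\varepsilon_{j+1})\,\omega(p).\tag{15}$$
By Lemma 4, $q$ vanishes on all differences of points of $G$. Thus $G$ is ρ-semimonotone.

To prove maximality, let $z=(x,u)$ be compatible with $G$. Fix $k\geq1$ and let $p=(1,1/k)$. Whenever $s_n=1/k$, homogeneity gives
$$q\big(Z(p)-z/R_n\big)\ge0=q(Z(p)).$$
The corresponding numbers $1/R_n$ approach $0$ from both sides. Hence the derivative of $q$ at $Z(p)$ in the direction $z$ is zero. By (13) and (14), this reads
$$\Phi(1,1/k)+\rho\varepsilon_j\langle x,\zeta_j(1/k)\rangle-\rho\mu\varepsilon_{j+1}\langle\zeta_{j+1}(1/k),u\rangle=0,$$
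where Φ is the linear form on $\mathbb R^2$ given by
$$\Phi(p)=\langle x,\rho I_jp-\mu I_{j+1}p\rangle+\langle I_jp-\rho\mu I_{j+1}p,u\rangle.$$

Taking $k=3$ and $k=6$, we get $\Phi=0$. The values $k\equiv1\pmod3$ then give $x\in E_j$, and the values $k\equiv2\pmod3$ give $u\in E_{j+1}$. Write $x=I_jp'$ and $u=-\mu I_{j+1}p''$. For every $p\in\mathbb R^2$,
$$0=\Phi(p)=(\rho-c\mu)\langle p',p\rangle+(\rho\mu^2-c\mu)\langle p'',p\rangle=\frac\rho2(1-\mu^2)\langle p'-p'',p\rangle.$$
Therefore $p'=p''$, that is, $z=Z(p')$. By (15), compatibility now means that $p_n-p'\in\mathcal L$ for all $n$. Lemma 4 gives $z\in G$. □

**Remark 2.** If we take $\omega=0$ in this construction, the same proof shows that the plane $Z(\mathbb R^2)$ is maximal ρ-semimonotone. So, after an arbitrarily small smooth renorming of $\ell_2$, the graph of a maximal ρ-semimonotone operator can also be a linear subspace of dimension two. For the Hilbert norm itself, (1) with $\lambda=1$ shows that every maximal graph is bi-Lipschitz equivalent to the whole space.
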